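# HOW MANY AUXILIARY CATEGORIES? THE CAPACITY OF STRUCTURAL TRANSFER IN OUT-OF-DISTRIBUTION TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural transfer detects heterogeneous outliers by routing each observation among simple local models, one for each auxiliary category. Existing power guarantees assume that an observation's group is known and that almost every target anomaly type has its own category. We ask how many types $M$ categories can serve when the router sees only the features. For Gaussian anomalies with arbitrary frequencies and unequal strengths, we determine the asymptotic worst-case power under false discovery rate (FDR) control, including the constant. It is given by a knapsack problem in which a type of strength $a$ costs $2\log M/a^2$. Under a source–target mismatch angle $\varphi$, the budget is $M\cos^2\varphi$ if linear local scores are averaged, and $M(1+\cos^2\varphi)$ if they may be transformed before averaging. For averaged linear scores without mismatch, we also find the order of the signal required at every $M\le K$, where $K$ is the number of types. Power $1-\varepsilon$ requires $a^2\asymp K/\varepsilon$ with two categories, but only $a^2\asymp (K/M)\log(M/\varepsilon)$ with three or more.

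## 1 INTRODUCTION

In out-of-distribution (OOD) testing, labeled anomalies are usually described more coarsely than they occur. An intrusion database may record five attack families, each covering many mechanisms that disturb different features. A detector organized around these labels must then serve many anomaly types with each of its components.

GLADE (Anonymous, 2026) is such a detector. It trains a classifier, called the router, on auxiliary categories. It then fits one local score per category on current data and averages these scores with the router's probabilities. Conformal calibration provides FDR control. The power analysis shows that group-specific directions beat every common direction (Theorem 2 there), and that the advantage can survive merging two groups (Theorem C.1) or moderate directional mismatch (Theorem C.2).

These comparisons treat group membership as observed, whereas the router must infer it from the features under test. They also keep nearly one category per type. We therefore ask: *how many anomaly types can a given number of categories serve, and how much of this capacity comes from the local models?*

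**Contributions.**

1. **A routing threshold.** We identify how much signal must reach the router before any linear local model can help, whatever the number of categories. The constant is sharp. Above the threshold, structural transfer can succeed where direct transfer and global linear scoring both fail.
2. **Exact worst-case power.** We express the power guaranteed by $M$ categories as a knapsack value, with matching upper and lower bounds as $M\to\infty$. Each category contributes $\cos^2\varphi$ to the budget through the router. Its local model contributes nothing if averaged linearly, and one unit if suitably transformed.
3. **A gap between two and three categories.** The worst-case miss rate decays polynomially in the signal with two categories, at least until it reaches $1/K$. With three it decays exponentially.

**Related work.** (1) **Conformal outlier testing.** Conformal p-values support FDR control with fixed scores (Bates et al., 2023), learned scores (Marandon et al., 2024), labeled outliers (Liang et al., 2024), and side information (Sun et al., 2026). We study the power available to the routed scores of Anonymous (2026). We use that paper's criterion, which follows Genovese & Wasserman (2002).

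(2) **Restricted detectors.** Routed scores are mixtures of experts (Jacobs et al., 1991), whose approximation rates for smooth functions were studied by Jiang & Tanner (1999). Arias-Castro (2012) treats detection from few linear measurements. Bubeck et al. (2021) relate network width to robustness on random data, using a projection and trace argument that we also use. Our converse adapts the truncated second-moment method of sparse detection (Ingster & Suslina, 2003). The additional difficulty is that the scoring direction changes with the observation.

(3) **Plank and polarization inequalities.** Our constructions for few categories use the complex plank theorem of Ball (2001) and the strong polarization inequality of Martínez & Ortega-Moreno (2026), in the weighted form of Galicer et al. (2026). A related gap between real and complex vectors appears in multicast beamforming (Luo et al., 2007). Applying Ball's theorem block by block loses a constant factor. For the exact constant we combine Gaussian directions with centered random sums, in the spirit of Maurey's empirical method.

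## 2 ROUTED SCORES WITH UNOBSERVED ANOMALY TYPES

### 2.1 Problem Setup

After whitening, the inlier and outlier distributions are

$$P_0=N(0,I_p),\qquad P_1=\sum_{k=1}^K\pi_kP_{1,k},\qquad P_{1,k}=N(\mu_k,I_p).$$

The type $k$ is not observed. Let $U\subseteq\mathbb R^p$ be the subspace in which auxiliary categories can differ. A routed score with $M$ categories has the form

$$S(x)=(1-\lambda)G(x)+\lambda\sum_{c=1}^M A_c(x)\,\psi_c\{g_c(x)\},\qquad A_c(x)=\frac{e^{r_c(x)}}{\sum_j e^{r_j(x)}}.\tag{1}$$

Here $\lambda\in[0,1]$, and the logits $r_c$ are affine with slopes in $U$. These routers are exactly the posterior probabilities of Gaussian auxiliary categories with identity covariance and means in $U$. The anchor $G$ and the local models $g_c$ are affine with unrestricted slopes, since they may be learned from current data.

We consider two classes. In $\mathcal G_M^{\rm aff}$, every link $\psi_c$ is the identity. In $\mathcal G_M^{\rm link}$, the links are arbitrary continuous nondecreasing functions.

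Fix the FDR level $\alpha\in(0,1)$ and the limiting outlier fraction $\rho_1=1-\rho_0\in(0,1)$, and set $c_*=(1-\alpha\rho_0)/(\alpha\rho_1)>1$. Write $p_S(x)=P_0\{S(X)\ge S(x)\}$ and $F_S(q)=P_1(p_S\le q)$. The asymptotic power of the Benjamini–Hochberg (BH) procedure is

$$\mathrm{Pow}_\alpha(S)=F_S(\tau),\qquad \tau=\sup\{q\in[0,1]:F_S(q)\ge c_*q\}.$$

Suppose a score perfectly separates a fraction $h$ of the outliers and is uninformative about the rest. Then $F_S(q)=h+(1-h)q$, and its power is

$$\Gamma(h)=\frac{c_*h}{c_*-1+h}.$$

This is usually close to $h$. For $\alpha=0.1$ and $\rho_1=0.2$, we have $h\le\Gamma(h)\le 46h/45$.

A *profile* is a list $(\pi_k,a_k)_{k\le K}$ of frequencies and strengths. Given a mismatch angle $\varphi\in[0,\pi/2)$, a *configuration* consists of a dimension $p$, a subspace $U$, and means with

$$\|\mu_k\|=a_k,\qquad \|\Pi_U\mu_k\|=a_k\cos\varphi,$$

where $\Pi_U$ is the orthogonal projection onto $U$. The *guaranteed power* is

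$$\mathcal P_M^{\rm aff}=\inf_{\text{configurations}}\ \sup_{S\in\mathcal G_M^{\rm aff}}\mathrm{Pow}_\alpha(S),$$

and $\mathcal P_M^{\rm link}$ is defined likewise. The score may depend on the configuration. An upper bound therefore applies to every choice of auxiliary categories and every fitting algorithm with output in the class.

### 2.2 Constructing the Categories

The following construction attains the guaranteed power. Appendix A.3 specifies its parameters.

**Step 1. Selecting types.** Give type $k$ the cost $w_k=2\log M/a_k^2$, and for a budget $B$ define

$$V(B)=\max\Big\{\sum_k\pi_kx_k:\ 0\le x_k\le1,\ \sum_kw_kx_k\le B\Big\}.\tag{2}$$

Select types in decreasing order of $\pi_ka_k^2$ until the budget is nearly spent.

**Step 2. Choosing directions.** Some selected types are correlated with many others. Cover these with a small number of random Gaussian directions. Assign the remaining types to categories at random, and give each category a centered, weighted sum of its members' directions.

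**Step 3. Scoring and calibration.** Choose a score (1) that is large when the projection on some chosen direction exceeds $\sqrt{2\log M}$, and apply conformal BH. The score does not depend on the calibration or test samples, so finite-sample FDR control follows from Bates et al. (2023).

## 3 THEORY: ROUTING THRESHOLD, CAPACITY, AND FEW CATEGORIES

### 3.1 The routing threshold

For an orthogonal projection $\Pi$, call a measurable score *affine given $\Pi$* if $w\mapsto S(y+w)$ is affine on $\ker\Pi$ for each $y$ in the range of $\Pi$. Every score in $\mathcal G_M^{\rm aff}$ is affine given the projection onto its router slopes.

**Theorem 1 (Routing threshold).** *Fix $\eta\in(0,1)$, and let $S$ be affine given $\Pi$. Suppose that a set $\mathcal L$ of types satisfies*

$$\sum_{k\in\mathcal L}\pi_k\mu_k\mu_k^\top\preceq\sigma I_p,\qquad \max_{k\in\mathcal L}\|\Pi\mu_k\|^2\le2(1-\eta)\log(1/\sigma).$$

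*Then, with $h=\sum_{k\notin\mathcal L}\pi_k$,*

$$\mathrm{Pow}_\alpha(S)\le\Gamma(h)+o(1)\qquad\text{as }\sigma\to0.$$

*The error term depends only on $\sigma$, $\eta$, and $c_*$.*

A small $\sigma$ means that no single direction carries much of the signal in $\mathcal L$. The theorem says that these types remain undetectable until their signal in the router's coordinates reaches $\sqrt{2\log(1/\sigma)}$. The next result shows that the constant cannot be improved.

**Proposition 1 (Sharpness).** *Let $e_1,\dots,e_M,e_1',\dots,e_M'$ be orthonormal and $U=\mathrm{span}(e_1,\dots,e_M)$. Take $M$ equally frequent types with*

$$\mu_k=\sqrt{2\beta\log M}\,e_k+M^{\gamma/2}e_k',\qquad \beta,\gamma\in(0,1).$$

*As $M\to\infty$, the best power in $\mathcal G_M^{\rm aff}$ tends to $0$ if $\beta+\gamma<1$ and to $1$ if $\beta+\gamma>1$. In both cases, all affine scores and all functions of $\Pi_Ux$ have power tending to $0$.*

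Thus a router that detects nothing by itself can make the local models effective. In this example, the signal available to them exceeds the router's by a power of $M$. At a fixed mismatch angle, the conclusion is different.

### 3.2 Exact capacity

**Theorem 2 (Guaranteed power).** *Fix $\alpha$, $\rho_1$, and $\varphi$. Along any sequence of profiles with $M\to\infty$ and $\min_ka_k^2/\log M\to\infty$,*

$$\mathcal P_M^{\rm aff}=\Gamma\{V(M\cos^2\varphi)\}+o(1),\qquad \mathcal P_M^{\rm link}=\Gamma\{V(M+M\cos^2\varphi)\}+o(1).$$

*For both classes, a configuration with mutually orthogonal means is asymptotically least favorable.*

The condition on the strengths says that one category can serve many types. There is no restriction on $K$, the dimension, or the frequencies. For equal frequencies and a common strength $a$,

$$\mathcal P_M^{\rm aff}=\Gamma\Big(\min\Big\{1,\frac{Ma^2\cos^2\varphi}{2K\log M}\Big\}\Big)+o(1).$$

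Each category therefore serves $a^2\cos^2\varphi/(2\log M)$ types.

The proof attains this value without using any direction outside $U$. In the worst case, and to first order, relearning linear local scores recovers none of the signal lost to mismatch. Transforming them before averaging multiplies the budget by $1+1/\cos^2\varphi$, and the link $1+e^{g}$ suffices. For logistic probability outputs, the guaranteed power lies asymptotically between the values for budgets $M$ and $M(1+\cos^2\varphi)$.

With suitable auxiliary categories, GLADE's weighted fitting rule comes within a factor $c_*/(c_*-1)$ of $\mathcal P_M^{\rm aff}$, up to $o(1)$. To state this, fix a training fraction $\nu\in(0,1)$ and a pooled distribution $P_{\rm mix}=(1-\rho')P_0+\rho'P_1$ with fixed $\rho'\in(0,1)$. Put $\ell(u)=\log(1+e^u)$. The population risk of local model $c$ is

$$\mathcal R_c(g)=\nu\,\mathbb E_0[A_c\,\ell(g)]+(1-\nu)\,\mathbb E_{\rm mix}[A_c\,\ell(-g)].$$

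**Proposition 2 (Weighted logistic fitting).** *In the setting of Theorem 2, every configuration admits $M$ equally likely Gaussian auxiliary categories with means in $U$ and the following property. Let $A$ be their posterior, and let each $g_c$ have risk $\mathcal R_c$ no larger than that of every constant. Then*

$$\mathrm{Pow}_\alpha\Big(\sum_cA_cg_c\Big)\ge V(M\cos^2\varphi)-o(1).$$

### 3.3 Two categories versus three

Applications may offer only a few categories. Take $U=\mathbb R^p$. Let $a_*(K,M,\varepsilon)$ be the infimum of those $a$ for which every mixture of at most $K$ types with $\min_k\|\mu_k\|\ge a$, in any dimension, satisfies $\sup_{S\in\mathcal G_M^{\rm aff}}\mathrm{Pow}_\alpha(S)\ge1-\varepsilon$.

**Theorem 3 (Required signal).** *There is $\varepsilon_0>0$ such that, for all $K\ge2$ and $0<\varepsilon\le\varepsilon_0$:*

*(i) $a_*(K,1,\varepsilon)=\infty$;*

*(ii) $a_*(K,2,\varepsilon)^2\asymp K/\varepsilon$ if $\varepsilon\ge1/K$;*

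*(iii) $a_*(K,M,\varepsilon)^2\asymp(K/M)\log(M/\varepsilon)$ if $3\le M\le K$.*

*The implied constants and $\varepsilon_0$ depend only on $c_*$.*

At $\varepsilon=1/K$, a third category lowers the required squared signal from order $K^2$ to order $K\log K$. Each further category changes it by at most a constant factor. The reason is that a binary router sees one projection, which can be forced to be nearly orthogonal to some pair of opposite types. A linear local score cannot detect both members of that pair. Three categories allow a router to see two projections, which removes the obstruction.

## 4 DISCUSSION

Our results separate the contributions of routing and local learning. When types greatly outnumber categories and the mismatch angle is fixed, averaged linear scores have only the capacity of their router. Nonlinear links add a second contribution that does not deteriorate with mismatch.

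The results concern population power for Gaussian shifts and affine anchors. Kernel anchors lie outside the class (1). The attaining categories are designed with knowledge of the target means, so a given auxiliary dataset may do worse, and we do not bound the sample size needed to learn them. When $a_k^2$ is of order $\log M$, the upper bounds in Theorem 2 remain valid, but we have not determined the exact power.

## A PROOFS OF THE MAIN RESULTS

We first reduce power to a statement about rejection regions, and then follow the order of Section 3. Throughout, $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$.

### A.1 Power and rejection regions

An *upper level set* of $S$ is a set $\{S\ge t\}$ or $\{S>t\}$ with $t\in[-\infty,\infty]$.

**Lemma A.1.** *$\mathrm{Pow}_\alpha(S)$ is the maximum of $P_1(R)$ over upper level sets $R$ satisfying $P_1(R)\ge c_*P_0(R)$.*

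*Proof.* The set $R=\{p_S\le\tau\}$ is an upper level set with $P_0(R)\le\tau$. Monotonicity of $F_S$ gives $F_S(\tau)\ge c_*\tau$, so $R$ is feasible. Conversely, a feasible $R$ is contained in $\{p_S\le q\}$ for $q=P_0(R)$. Hence $F_S(q)\ge P_1(R)\ge c_*q$, which gives $q\le\tau$ and $P_1(R)\le F_S(\tau)$. □

**Lemma A.2.** *Let $R$ be a union of open halfspaces with $P_1(R)>c_*P_0(R)$. The supremum of $\mathrm{Pow}_\alpha$ is at least $P_1(R)$:*

*(a) over $\mathcal G_M^{\rm aff}$, if there are at most $M$ halfspaces, all with normals in $U$;*

*(b) over $\mathcal G_M^{\rm link}$, if there are at most $M-1$ with normals in $U$ and at most $M-1$ further ones;*

*(c) over scores (1) with logistic links, if there are at most $M$ halfspaces.*

*Proof.* Write the halfspaces as $\{f_c>0\}$ and, for the second family in (b), $\{f'_c>0\}$. Pad either list with the constant $-1$. Take $\lambda=1$ and let $\omega\to\infty$.

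In (a), set $r_c=\omega f_c$ and $g_c=f_c$. Then $S\to\max_cf_c$ pointwise, and we use the level $t=0$.

In (b), give one category logit $0$ and local score $0$. Give the others logits $\omega f_c$ and local scores $1+e^{\omega^2f_c'}$. If all $f_c$ and $f'_c$ are negative, then $S\to0$. If any is positive, then $\liminf S\ge1$. Use $t=1/2$.

In (c), use a uniform router, $g_c=\omega f_c$, and $t=1/(2M)$.

In each case $\mathbf 1\{S\ge t\}\to\mathbf 1_R$ almost everywhere. Dominated convergence and Lemma A.1 complete the proof. □

### A.2 The routing threshold

*Proof of Theorem 1.* Let $R$ attain the maximum in Lemma A.1. Put $Y=\Pi X$, $\theta_k=\Pi\mu_k$, and $d^2=2(1-\eta)\log(1/\sigma)$. All sums below run over $\mathcal L$.

Given $Y=y$, the section of $R$ is empty, all of $\ker\Pi$, or a halfspace with unit normal $n(y)\in\ker\Pi$. Set $n(y)=0$ in the first two cases, and let $f(y)=P_0(R\mid Y=y)$. Since $\Phi$ is 1-Lipschitz,

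$$P_{1,k}(R\mid Y=y)\le f(y)+|\langle n(y),\mu_k\rangle|.$$

Fix $z>0$, and put $\delta=\bar\Phi(z)$ and $\Lambda=e^{d^2/2+zd}$. Let $L_k=\exp(\langle\theta_k,Y\rangle-\|\theta_k\|^2/2)$ and $\tilde L_k=L_k\mathbf 1\{L_k\le\Lambda\}$. Because $\|\theta_k\|\le d$, we have $1-\mathbb E_0\tilde L_k=P_{1,k}(L_k>\Lambda)\le\delta$. With $D=\sum_k\pi_k(\tilde L_k-1)$, it follows that

$$\sum_k\pi_k\{P_{1,k}(R)-P_0(R)\}\le\delta+\mathbb E_0[f(Y)D]+\sum_k\pi_k\mathbb E_0\big[\tilde L_k|\langle n(Y),\mu_k\rangle|\big].\tag{3}$$

We have $\mathbb E_0\tilde L_k^2\le\Lambda$ and $\sum_k\pi_k\langle n(Y),\mu_k\rangle^2\le\sigma$. By Cauchy–Schwarz, the last term of (3) is at most $\sqrt{\Lambda\sigma}$.

For the middle term, write $s_{kl}=\langle\theta_k,\theta_l\rangle=\langle\theta_k,\mu_l\rangle$. Then $\sum_{k,l}\pi_k\pi_ls_{kl}^2\le\sigma d^2$. Treating $|s_{kl}|\le1$ and $|s_{kl}|>1$ separately gives

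$$\mathbb E_0\tilde L_k\tilde L_l-1\le\min(\Lambda,e^{s_{kl}})-1\le2|s_{kl}|+\Lambda s_{kl}^2.$$

Consequently,

$$\big(\mathbb E_0[f(Y)D]\big)^2\le\mathbb E_0D^2\le2\delta+2d\sqrt\sigma+\Lambda\sigma d^2.$$

Now $\Lambda\sigma=\sigma^\eta e^{zd}$. Letting $\sigma\to0$ and then $z\to\infty$ shows that the left side of (3) is at most $o(1)$. Therefore

$$P_1(R)\le h+(1-h)P_0(R)+o(1)\le h+(1-h)P_1(R)/c_*+o(1),$$

which rearranges to the claim. □

*Proof of Proposition 1.* Put $d^2=2\beta\log M$. The means are orthogonal, so we may take $\sigma=(d^2+M^\gamma)/M=M^{\gamma-1+o(1)}$. The three negative statements follow from Theorem 1 with $h=0$:

- For $\mathcal G_M^{\rm aff}$ with $\beta+\gamma<1$, take $\Pi=\Pi_U$.
- For affine scores, take $\Pi=0$.
- For functions of $\Pi_Ux$, replace the means by $de_k$, and take $\Pi=\Pi_U$ and $\sigma=d^2/M$.

Suppose $\beta+\gamma>1$. Let $Y_c=\langle e_c,X\rangle$ and $W_c=\langle e'_c,X\rangle$, and use the score $S=N/Q\in\mathcal G_M^{\rm aff}$, where

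$$N=\sum_ce^{dY_c/2}W_c,\qquad Q=\sum_ce^{dY_c/2}.$$

Under $P_0$, we have $\mathbb EQ=M^{1+\beta/4}$, $\operatorname{Var}Q\le M^{1+\beta}$, and $\mathbb EN^2=M^{1+\beta}$. Thus $Q/M^{1+\beta/4}\to1$ in probability and $N=O_P(M^{(1+\beta)/2})$.

Under $P_{1,k}$, only the $k$th summands change in distribution. That of $Q$ is $M^{\beta+o_P(1)}$, which is negligible. That of $N$ is $M^{\beta+\gamma/2+o_P(1)}$ with probability tending to one. Choose $r$ with $(1+\beta)/2<r<\beta+\gamma/2$. The set $\{S\ge M^{r-1-\beta/4}\}$ then has $P_0$-probability tending to $0$ and $P_1$-probability tending to $1$. Apply Lemma A.1. □

### A.3 Exact capacity

Scaling a feasible vector in (2) shows that $V(sB)\ge sV(B)$ for $0\le s\le1$. Hence $V(sB)\le sV(B)$ for $s\ge1$.

#### A.3.1 Upper bounds in Theorem 2

Take orthonormal vectors $e_k,e_k'$ for $k\le K$. Set $U=\mathrm{span}(e_1,\dots,e_K)$, $u_k=e_k\cos\varphi+e'_k\sin\varphi$, and $\mu_k=a_ku_k$. The $u_k$ are orthonormal.

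For $S\in\mathcal G_M^{\rm aff}$, let $\Pi$ project onto the span of the router slopes. Its range lies in $U$ and has dimension at most $M$, so

$$\sum_k\|\Pi u_k\|^2\le B,\qquad B=M\cos^2\varphi.$$

For $S\in\mathcal G_M^{\rm link}$, enlarge the range to include the slopes of the $g_c$. This adds at most $M$ dimensions, so Bessel's inequality gives the same bound with $B=M+M\cos^2\varphi$. In both cases $S$ is affine given $\Pi$.

Fix $\eta\in(0,1)$ and put $\sigma=2\log M/(\eta M)$. Let $H$ contain the types for which

$$\|\Pi\mu_k\|^2>2(1-\eta)\log M\qquad\text{or}\qquad\pi_ka_k^2>\sigma.$$

The first condition implies $w_k<\|\Pi u_k\|^2/(1-\eta)$, and the second implies $w_k<\eta M\pi_k$. The total cost of $H$ is thus at most $B/(1-\eta)+\eta M$, and

$$\sum_{k\in H}\pi_k\le\Big(\frac1{1-\eta}+\frac{\eta}{\cos^2\varphi}\Big)V(B).$$

The means are orthogonal and $\log(1/\sigma)\sim\log M$. For large $M$, the complement of $H$ therefore satisfies the conditions of Theorem 1 with $\eta/2$ in place of $\eta$. Apply that theorem, let $M\to\infty$, and then let $\eta\to0$. □

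#### A.3.2 Covering types by directions

Given unit vectors $u_k$ and targets $t_k>0$, say that a unit vector $v$ *covers* $k$ if $\langle v,u_k\rangle\ge t_k$.

**Lemma A.3.** *Fix $\eta\in(0,1)$, and let $n\to\infty$ and $\delta=\delta_n\to0$. Consider any finite family with*

$$\max_kt_k\le\delta,\qquad\sum_kt_k^2\le(1-\eta)n,$$

*and any weights $\pi_k\ge0$ of total mass at most one. There are $n$ unit vectors in the span of the $u_k$ that leave uncovered a set of $\pi$-mass $o(1)$.*

*Proof.* Fix $\epsilon\in(0,\eta/6)$, and put $n'=\lfloor\epsilon n\rfloor$ and $n_0=n-2n'$. For a set $I$ of indices, let

$$C_I=\frac1{n_0}\sum_{k\in I}t_k^2u_ku_k^\top,\qquad\text{so that}\quad\operatorname{tr}C_I\le1-\eta/2.$$

Let $I_0$ contain all indices, and define

$$I_1=\{k:u_k^\top C_{I_0}u_k\le16t_k^2\},\qquad I_2=\{k\in I_1:u_k^\top C_{I_1}u_k\le\epsilon^3t_k^2\}.$$

Since $C_{I_1}\preceq C_{I_0}$,

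$$\operatorname{tr}C_{I_1}^2=\frac1{n_0}\sum_{k\in I_1}t_k^2\,u_k^\top C_{I_1}u_k\le16\delta^2.\tag{4}$$

We draw three families of vectors and normalize them. A zero vector is replaced by any unit vector in the span.

*Indices outside $I_1$.* Draw $n'$ independent vectors from $N(0,C_{I_0})$. For one draw $g$ and $k\notin I_1$,

$$\mathbb P(\langle g,u_k\rangle\ge2t_k)\ge\bar\Phi(1/2)>0.3,\qquad\mathbb P(\|g\|>2)\le1/4.$$

Each draw thus covers $k$ with probability at least $0.05$, and all draws fail with probability $o(1)$.

*Indices in $I_1\setminus I_2$.* Draw $n'$ independent vectors from $N(0,C)$, where $C=C_{I_1}$. For one draw $g$, put $s^2=u_k^\top Cu_k>\epsilon^3t_k^2$ and write

$$Z=\langle g,u_k\rangle/s,\qquad g=Z\,Cu_k/s+g'.$$

Then $Z$ is standard normal and independent of $g'$, and $\mathbb E\|g'\|^2\le1$. By (4), $\|Cu_k/s\|^2\le\|C\|_{\rm op}\le4\delta$.

Let $z=3\epsilon^{-3/2}$. The event $\{z\le Z\le z+1,\ \|g'\|\le2\}$ has probability at least $\frac34\{\Phi(z+1)-\Phi(z)\}$. On it, $\langle g,u_k\rangle\ge3t_k$ and, for large $n$, $\|g\|\le2+2(z+1)\sqrt\delta\le3$. Again all draws fail with probability $o(1)$.

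*Indices in $I_2$.* Give each $l\in I_2$ an independent uniform label $c(l)\in\{1,\dots,n_0\}$, and form

$$v_c=\sum_{l\in I_2}\xi_{lc}t_lu_l,\qquad\xi_{lc}=\mathbf 1\{c(l)=c\}-1/n_0.$$

Fix $k\in I_2$ and condition on $c(k)=c$. Then $v_c=(1-1/n_0)t_ku_k+T$, where $T$ is the sum over $l\ne k$. Its coefficients $\xi_{lc}$ are independent and centered, with second and fourth moments at most $1/n_0$.

The variable $\langle T,u_k\rangle$ has mean zero and variance at most $\epsilon^3t_k^2$. By Chebyshev's inequality, for large $n$ and with probability at least $1-\epsilon$,

$$\langle v_c,u_k\rangle\ge(1-1/n_0-\epsilon)t_k\ge(1-\eta/5)t_k.$$

Also $\mathbb E\|T\|^2\le1-\eta/2$. The diagonal and off-diagonal parts of $\|T\|^2$ are uncorrelated, so (4) gives

$$\operatorname{Var}\|T\|^2\le\frac1{n_0}\sum_lt_l^4+2\operatorname{tr}C_{I_1}^2\le33\delta^2.$$

Since $\sqrt{1-\eta/2}<1-\eta/5$, we have $\|v_c\|\le\|T\|+\delta\le1-\eta/5$ with probability $1-o(1)$. On both events, $v_c/\|v_c\|$ covers $k$.

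Every index is therefore uncovered with probability at most $\epsilon+o(1)$, uniformly. Some realization leaves at most this much $\pi$-mass uncovered. As $\epsilon$ was arbitrary, the lemma follows. □

#### A.3.3 Lower bounds in Theorem 2

Take any sequence of configurations, and let $B$ be the budget of the class in question. Passing to a subsequence, assume $V(B)\to v$. We may suppose $v>0$. Fix $\eta\in(0,1/3)$ and put $h=(1-3\eta)v$.

The greedy solution of (2) with budget $(1-3\eta)B$ has at most one fractional coordinate. Round it up. Since $\max_kw_k\to0$, this gives a set $H$ with mass at least $h-o(1)$ and cost at most $(1-3\eta)B+o(1)$.

For the affine class, let $H_1=H$ and $H_2=\emptyset$. For the link class, split $H$ into sets $H_1$ and $H_2$ with costs at most $(1-3\eta)M\cos^2\varphi+o(1)$ and $(1-3\eta)M+o(1)$, respectively. Apply Lemma A.3 with $n=M-3$ to each nonempty set, using

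$$u_k=\frac{\Pi_U\mu_k}{a_k\cos\varphi},\quad t_k^2=\frac{(1+\eta)w_k}{\cos^2\varphi}\quad(k\in H_1);\qquad u_k=\frac{\mu_k}{a_k},\quad t_k^2=(1+\eta)w_k\quad(k\in H_2).$$

In each case, $\sum t_k^2\le(1-2\eta)M+o(1)\le(1-\eta)n$ for large $M$. The directions obtained for $H_1$ lie in $U$.

Let $b=\sqrt{2\log M}$, and let $R_0$ be the union of the halfspaces $\{\langle v_c,x\rangle>b\}$ over all the directions. Then $P_0(R_0)\le2M\bar\Phi(b)\to0$. Each covered type has $\langle v_c,\mu_k\rangle\ge b\sqrt{1+\eta}$ for some $c$. Hence $P_{1,k}(R_0)\to1$ uniformly over covered types.

Fix $0<q<h/(c_*-1+h)$ and a unit vector $e\in U$. Let $R=R_0\cup\{|\langle e,x\rangle|>z\}$, where $2\bar\Phi(z)=q$. The added set has probability at least $q$ under every mean shift, so

$$P_0(R)\le q+o(1),\qquad P_1(R)\ge h+(1-h)q-o(1).$$

By the choice of $q$, eventually $P_1(R)>c_*P_0(R)$, and Lemma A.2(a) or (b) applies. Letting $q\uparrow h/(c_*-1+h)$ gives limiting power at least $\Gamma(h)$. Finally let $\eta\to0$. □

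The same argument with $B=M$, $H_1=\emptyset$, and Lemma A.2(c) proves the lower bound stated for logistic links.

#### A.3.4 Proof of Proposition 2

Let $\eta\to0$ slowly in the affine construction, repeating directions if needed. This gives unit vectors $v_1,\dots,v_{M-1}\in U$ with $P_1(R_0)\ge V(M\cos^2\varphi)-o(1)$.

Take the auxiliary categories $N(2bv_c,I)$ and one further category $N(0,I)$, indexed by $0$. Their posterior satisfies $A_c/A_0=e^{2b(\langle v_c,x\rangle-b)}$. Thus $A_0\le1/2$ on $R_0$, and for standard normal $Z$,

$$\mathbb E_0(1-A_0)\le M\,\mathbb E\min\{1,e^{2b(Z-b)}\}=2M\bar\Phi(b)\to0.$$

Let $S=\sum_cA_cg_c$. Comparison with the constant $0$ gives $\sum_c\mathcal R_c(g_c)\le\log2$. Jensen's and Markov's inequalities then yield, for $t>0$,

$$P_0(S\ge t)\le\frac{\log2}{\nu t},\qquad\mathbb E_1[A_0\max(-g_0,0)]\le\frac{\log2}{(1-\nu)\rho'}.\tag{5}$$

Comparison with a constant $s$ gives $\sum_{c\ge1}\mathcal R_c(g_c)\le\ell(s)\,\mathbb E_0(1-A_0)+\ell(-s)$. Since $s$ can be arbitrarily large, this sum of risks tends to zero.

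Put $\bar g=\sum_{c\ge1}A_cg_c/(1-A_0)$. By Jensen's inequality, $\mathbb E_1[(1-A_0)\ell(-\bar g)]\to0$. Hence $P_1(R_0\cap\{\bar g\le s\})\to0$ for every fixed $s$. We have $S=A_0g_0+(1-A_0)\bar g$, and the first term is bounded below in $P_1$-probability by (5). It follows that $P_1(S\ge t)\ge P_1(R_0)-o(1)$ for every fixed $t$.

Along any subsequence with $V(M\cos^2\varphi)\to v>0$, choose $t$ such that $c_*\log2/(\nu t)<v$. Then (5) and Lemma A.1 give the claim. □

### A.4 Few categories

Write $\kappa=1-1/c_*$. A region attaining the power in Lemma A.1 satisfies $P_0(R^c)\ge\kappa$.

**Lemma A.4 (Opposite types).** *Let $R$ be an upper level set of a score that is affine given $\Pi$, with $P_0(R^c)\ge\kappa$. For $P_\pm=N(\pm\mu,I)$,*

$$P_+(R^c)+P_-(R^c)\ge\tfrac12\kappa^2e^{-\|\Pi\mu\|^2}.$$

*Proof.* Let $Y=\Pi X$, $\theta=\Pi\mu$, and $\bar f(Y)=P_0(R^c\mid Y)$. Put $T=\exp(|\langle\theta,Y\rangle|+\|\theta\|^2/2)$. Each section of $R^c$ is a halfspace or trivial, so one of the two shifts does not decrease its conditional probability. Both likelihood ratios for $Y$ are at least $1/T$. The left side is therefore at least $\mathbb E_0[\bar f/T]$. By Cauchy–Schwarz and $\bar f\le1$,

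$$\kappa^2\le\mathbb E_0[\bar f/T]\;\mathbb E_0T\le2e^{\|\theta\|^2}\,\mathbb E_0[\bar f/T].\qquad\square$$

We use two known results. Let $u_1,\dots,u_n$ be real unit vectors.

- **Complex plank theorem** (Ball, 2001, applied to real vectors). There are real vectors $x,y$ with $\|x\|^2+\|y\|^2=1$ and $\langle x,u_k\rangle^2+\langle y,u_k\rangle^2\ge1/n$ for all $k$.
- **Weighted strong polarization** (Galicer et al., 2026, Theorem 1). For positive $p_k$ summing to one, there is a unit vector $v$ with $\sum_kp_k^2/\langle v,u_k\rangle^2\le1$.

*Proof of Theorem 3.* All lower bounds use equally frequent types. In the upper bounds, put $u_k=\mu_k/\|\mu_k\|$, discard types of frequency zero, and assume $\varepsilon_0\le1/2$.

*(i).* With one category the score is affine. For the types $\pm\mu$, Lemma A.4 with $\Pi=0$ gives a miss rate of at least $\kappa^2/4$, whatever $\|\mu\|$ is.

*(ii), lower bound.* Let $n$ be the largest even integer strictly below $\kappa^2/(4e\varepsilon)$. For small $\varepsilon_0$, we have $n\ge4$ and $n\asymp1/\varepsilon$. Also $n\le1/\varepsilon\le K$. Place a centered regular $n$-gon of radius $a$ in each of $J=\lfloor K/n\rfloor\ge K/(2n)$ orthogonal planes, and use the vertices as means.

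A binary router depends only on $r_1-r_2$. The score is thus affine given the projection onto some unit vector $e$. On at least $J/2$ planes, the projection of $e$ has squared norm at most $2/J$. Each such plane has a vertex within angle $\pi/n$ of a direction in that plane orthogonal to $e$. That vertex $\mu$ and its opposite satisfy

$$\langle e,\mu\rangle^2\le\frac{2\pi^2a^2}{Jn^2}\le\frac{4\pi^2a^2}{Kn}.$$

Take $a^2=Kn/(4\pi^2)$. By Lemma A.4, the miss rate is at least

$$\frac J2\cdot\frac1{Jn}\cdot\frac{\kappa^2}{2}\exp(-1)>\varepsilon.$$

*(ii), upper bound.* Strong polarization with $p_k\propto\sqrt{\pi_k}$ gives a unit vector $v$ with

$$\sum_k\frac{\pi_k}{\langle v,u_k\rangle^2}\le\Big(\sum_k\sqrt{\pi_k}\Big)^2\le K.$$

Let $R=\{|\langle v,x\rangle|>z\}$, where $2\bar\Phi(z)=1/(4c_*)$. There is $C=C(z)$ such that $\mathbb P(|N(s,1)|\le z)\le C/s^2$ for all $s\neq0$. Hence $P_1(R^c)\le CK/a^2$. If $a^2\ge CK/\varepsilon$, then $P_1(R)\ge1-\varepsilon>c_*P_0(R)$, and Lemma A.2(a) applies.

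*(iii), upper bound.* Divide the types into at most $\lfloor M/3\rfloor$ blocks of size at most $6K/M$. For a block of size $n$, take $x,y$ from the complex plank theorem and set

$$v_j=x\cos(2\pi j/3)+y\sin(2\pi j/3),\qquad j=0,1,2.$$

These vectors have norm at most one. Every planar direction is within $\pi/3$ of one of the three angles. Thus $\max_j\langle v_j,u_k\rangle\ge1/(2\sqrt n)$ throughout the block.

Let $R$ be the union of the halfspaces $\{\langle v_j,\cdot\rangle>b\}$ over all blocks, with $b=\sqrt{2\log(4c_*M)}$. Then $P_0(R)\le1/(4c_*)$. Moreover, $P_1(R)\ge1-\varepsilon$ whenever

$$a\sqrt{M/(24K)}\ge b+\sqrt{2\log(1/\varepsilon)}.$$

Lemma A.2(a) gives $a_*^2\lesssim(K/M)\log(M/\varepsilon)$.

*(iii), lower bound.* Let $\Pi$ project onto the router slopes, so its rank is at most $M$. First take the means $\pm ae_k$ for $k\le J=\lfloor K/2\rfloor$, with the $e_k$ orthonormal. At least $J/2$ pairs have $\|\Pi(ae_k)\|^2\le2a^2M/J\le6a^2M/K$. By Lemma A.4, the miss rate is at least $(\kappa^2/8)\exp(-6a^2M/K)$. For small $\varepsilon_0$, this gives

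$$a_*^2\gtrsim(K/M)\log(1/\varepsilon).\tag{6}$$

Next take the means $ae_1,\dots,ae_K$ with $a^2=(K/M)\log M$. The average of $\|\Pi\mu_k\|^2$ is at most $\log M$. Types with $\|\Pi\mu_k\|^2>\frac32\log M$ therefore have mass at most $2/3$. Theorem 1 with $\sigma=\log M/M$ and $\eta=1/8$ bounds the power by $\Gamma(2/3)+o(1)$ as $M\to\infty$, uniformly in $K$.

Choose $\varepsilon_0<1-\Gamma(2/3)$. Then $a_*^2\ge(K/M)\log M$ for all $M$ above a constant depending only on $c_*$. For smaller $M$, the term $\log M$ is absorbed by (6). Combining the two bounds completes the proof. □
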